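# Expand, Peel, Route: A Tight Makespan Bound for Packed Convex Robots of Arbitrary Shapes and Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labeled multi-robot path planning, without obstacles, for $n$ convex robots that may all differ in shape and size and may touch one another. The initial and goal configurations lie in balls of radius $r_b$ whose centers are $d$ apart. The robots have diameter at most $D$ and aspect ratio at most $A$. We prove that the worst-case optimal makespan is
$$\Theta\big(d+r_b+D\log(1+\min\{n,A\})\big).$$
This holds in every fixed dimension $k\ge2$ for robots that can rotate, and in the plane for robots that can only translate. After an initial shift, our plans enlarge the footprint of the swarm by only a constant factor. In particular, balls of arbitrary radii can always be rearranged with makespan $O(r_b+d)$, whatever their number and size ratio. Convexity is needed: translating star-shaped robots in the plane may require makespan $\Omega(r_b n^{1/3})$.

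## I. Introduction

In labeled multi-robot path planning, a team of rigid bodies must move between two configurations without collisions. For congruent discs and balls, the shift-expand-assign-route (SEAR) pipeline of Han, Rodriguez and Yu [1] does this with makespan $O(r_b+d)$, however tightly the robots are packed. Its key step is a linear expansion, which creates clearance by dilating the positions of the robots.

Dilating positions is collision-free for all convex robots, and even for star-shaped ones. It gives each robot a clearance proportional to its own shape. The later steps of SEAR, however, use a single grid whose spacing is fixed by the common radius. This suggests a question: *is clearance proportional to a robot's own shape enough for fast reconfiguration?* A mixed swarm may have small robots in the gaps between large ones at many scales, and thin robots pointing in many directions.

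This paper makes two main contributions. First, we show that differences in size cost nothing: balls of arbitrary radii obey the same bound as congruent ones. Second, we determine the cost of shape up to a constant factor. For convex robots it is the additive term $D\log(1+\min\{n,A\})$. Thus the guarantee $O(r_b+d)$ holds for all instances with given parameters exactly when this term is $O(r_b+d)$.

**Related work.** Makespan guarantees for dense swarms have concentrated on congruent robots. SEAR builds on the grid routing algorithm of Yu [2]. Chinta, Han and Yu [3] route separated unit discs in a bounded workspace. Demaine et al. [4] obtain makespan proportional to the largest displacement for well-separated unit discs, and show that this is impossible for touching ones. These methods apply to a mixed swarm if every robot is padded to a ball of diameter $\Theta(D)$. The padded swarm needs a region of radius $\Omega(Dn^{1/k})$, which can exceed $r_b$ by a factor of order $n^{1/k}$.

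Unequal discs and convex objects have been studied mainly under sequential motion, where one counts moves [5], [6]; see [7] for an overview and for bounds on space. Separating star-shaped bodies by dilation goes back to de Bruijn and Dawson [8], [9]. We know of no earlier makespan bound for general convex robots that is within a polylogarithmic factor of $r_b+d$.

We use static packing theorems of Kosiński [10] and of Aamand et al. [11], who build on Alt, de Berg and Knauer [12]. The link between the length of a strip packing and the variation of its slopes is from [11]. Aligning pieces by rotation is studied for static packings in [13]. Routing through random intermediate addresses is due to Valiant [14].

**Organization.** Section II defines the problem. Section III proves the lower bounds and states the upper bound. Section IV proves the upper bound, and Section V concludes.

## II. Problem Formulation

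Fix a dimension $k\ge2$. All constants depend only on $k$, and logarithms are binary. A *robot* is a compact convex set with nonempty interior. A *packing* places each robot by a specified orientation-preserving isometry, so that the interiors are disjoint. A *plan* is a continuous family of packings in which every point of every robot has speed at most $1$. Its duration is its *makespan*.

We treat two models together.

- In the **rigid model**, $k\geq 2$ is arbitrary. Robots may rotate, and their initial and goal orientations are arbitrary.
- In the **translation model**, $k=2$. Each robot has one fixed orientation.

**Problem 1.** Given packings $X^I$ and $X^G$ of the same $n$ labeled robots, find a plan from $X^I$ to $X^G$ with small makespan.

Let $X^I$ and $X^G$ lie in balls of radius $r_b$ with centers $o^I$ and $o^G$, and put $d=\|o^I-o^G\|$. Let $D$ be the largest diameter of a robot. Let $A$ be the largest *aspect ratio*, that is, diameter divided by width. We write
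$$\mu=1+\min\{n,A\}.$$
We make no assumption on density, separation or labeling.

A plan has *footprint* $s$ if it stays in a cube of side $s$. It has *cost* $O(s)$ if its makespan and footprint are both $O(s)$. Plans are reversible, so two packings are joined once both have been brought to a common one.

## III. Main Results

### A. Lower Bounds on Optimality

Cut a unit cube into $p$ horizontal plates of thickness $1/p$. Suppose the goal is another such stack, located anywhere, in which the plates keep their orientations but appear in a new order.

**Lemma III.1.** *Reversing the order takes makespan $\Omega(\log p)$, even if the plates may rotate. The same holds for a uniformly random order, with probability $1-o(1)$.*

*Proof.* Take a plan of makespan $T$, and a grid of cubes of diameter $1/8$. For each plate, record the cube containing its center at the times $0,\frac18,\dots,\frac{\lceil 8T\rceil}{8}$. There are $O(1)$ choices for the first entry and for each next one, so at most $2^{O(T+1)}$ records occur.

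Let plates $i$ and $j$ have the same record. Their centers $c_i,c_j$ are then always less than $1/2$ apart. Let $\nu_i$ be the unit normal carried by plate $i$. If $\langle c_j-c_i,\nu_i\rangle$ ever vanished, $c_j$ would be interior to both plates. Hence its sign is constant, and the two plates keep their order.

For the reversed order, all records therefore differ. In a random order, some $l=\lceil3\sqrt p\rceil$ plates keep their relative order with probability at most $\binom pl/l!\le(e^2/9)^l=o(1)$. Otherwise there are $\Omega(\sqrt p)$ records. ∎

**Theorem III.1.** *Let $n\ge1$, $A\ge\sqrt k$, $d\ge0$ and $0<D\le r_b$. In either model, some instance with at most $n$ robots, of diameter at most $D$ and aspect ratio at most $A$, requires makespan $\Omega(d+r_b+D\log\mu)$.*

*Proof.* Cut a cube of diameter $D$ into $p=\lfloor\min\{n,A/\sqrt k\}\rfloor$ plates and reverse them. Put the two stacks at the far ends of their bounding balls. Their centers are at least $d+r_b$ apart, so some plate travels that far. Since $\mu=O(p)$ and $D\le r_b$, Lemma III.1 supplies the remaining term. ∎

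Without convexity, the logarithm can become a polynomial.

**Theorem III.2.** *There are $n$ congruent star-shaped robots, and two packings of them in $[0,2]^2$, such that every translational plan between the packings has makespan $\Omega(n^{1/3})$.*

*Proof.* Each robot is a translate of the L-shape $([0,1]\times[0,\frac1n])\cup([0,\frac1n]\times[0,1])$, located by its lower left corner. Robot $i$ starts with its corner at $(i/n,i/n)$, for $0\le i<n$. The goal reverses this order.

If two corners differ by $(a,b)$ with $|a|,|b|<1$, the robots overlap unless $ab>0$. So one corner precedes the other in both coordinates, and this relation persists while $|a|,|b|<1$.

Use a grid of half-open squares of side $1/4$, and time steps of length $1/4$. The corners in one square form a chain. Call the pair $(i,i+1)$ *linked* if both corners are in one square and $i$ immediately precedes $i+1$ in its chain. At least $n-4$ pairs are linked initially, and none at the end.

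Suppose a linked pair shares a square after the next step. It is then still linked. Indeed, a corner between the two would be within $3/4$ of both, in each coordinate, throughout the step. It would thus have been between them before.

During a step, the corners from one square remain a chain and stay in a $3\times3$ block of squares. So at most four consecutive pairs of this chain end in different squares. A plan of makespan $T$ has $O(T+1)$ steps and visits $O((T+1)^2)$ squares. Hence $n=O((T+1)^3)$. ∎

### B. The Pipeline and Upper Bounds on Optimality

Algorithm 1 brings the swarm to a normal form that does not depend on the packing it starts from.

> **Algorithm 1: The Expand-Peel-Route Pipeline**
> 1. **Shift:** translate all robots by $o^G-o^I$.
> 2. **Expand and assign:** enclose the robots in boxes, and move each box into a dyadic cell of comparable size.
> 3. **Peel:** inside each cell of side $\Theta(D)$, take the boxes out one size level at a time, and pack the thin ones into a few trays.
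> 4. **Route:** carry the trays and the thick boxes to fixed stations, and put each station in its normal form.
> 5. **Contract:** perform steps 2–4 for $X^G$ in reverse.

The shift takes time $d$. The local rearrangements in steps 3 and 4 take $O(D\log\mu)$, and everything else takes $O(r_b)$.

**Theorem III.3.** *In both models, every instance has a plan of makespan $d+O(r_b+D\log\mu)$. After the shift, the plan stays within distance $O(r_b)$ of $o^G$.*

**Corollary III.1.** *Balls of arbitrary radii in $\mathbb R^k$ can be reconfigured with makespan $d+O(r_b)$, and with footprint $O(r_b)$ after the shift.*

*Remark.* If $D\log\mu=O(r_b+d)$ and some robot must travel $\Omega(r_b+d)$, the plan is constant-factor optimal for that instance. If the robots are strictly separated in $X^I$ and $X^G$, applying the theorem to slightly enlarged robots gives a plan without contacts.

## IV. The Pipeline in Detail

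We assume that the shift has been made. Each result below holds in both models. The proof is by induction on $k$: for $k\ge3$, Lemma IV.9 uses Proposition IV.1 in dimension $k-1$.

### A. Expand and Assign

Choose a reference point $c_i$ in each robot $K_i$. *Expansion by $\lambda$* translates each $K_i$ by $(t-1)c_i$ as $t$ runs from $1$ to $\lambda$.

**Lemma IV.1.** *Expansion is collision-free. Afterwards, the robots still have disjoint interiors when each is enlarged by $\lambda$ about its reference point.*

*Proof.* The sets $tK_i$ have disjoint interiors, and $K_i+(t-1)c_i\subseteq tK_i$ by convexity. The enlarged robot is $\lambda K_i$. ∎

Taking the origin in the swarm, expansion in a cube of side $s$ has cost $O(\lambda s)$.

By John's theorem [15], each robot $K$ contains an ellipsoid $E$ whose concentric enlargement by $k$ contains $K$. Take the bounding box of this enlargement along its principal axes. The box lies in the enlargement of $K$ by $k^{3/2}$ about the center of $E$. It has diameter $O(D)$ and aspect ratio $O(A)$. After one expansion of each packing, we may therefore assume that **all robots are rectangular boxes**.

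A box $B$ carries an orthonormal frame $f_1,\dots,f_k$ along its edges, which have lengths $a_1\ge\dots\ge a_k$. We call $f_1$ its *axis*. Its *level* is the power of two $\ell$ with $\ell/2<\operatorname{diam}B\le\ell$, so $a_1=\Theta(\ell)$. We write $B^{(h)}$ for its enlargement by $h$ about its center.

A *cell* of side $s$ is a cube of the grid $s\mathbb Z^k$, where $s$ is a power of two. Put $\kappa=4^k$, and let $H$ be a sufficiently large constant. A packing is *tidy* if every box of level $\ell$ lies in a cell of side $\kappa\ell$ and the sets $B^{(H)}$ have disjoint interiors.

**Lemma IV.2.** *A packing in a cube of side $s$ can be made tidy by translations at cost $O(s)$.*

*Proof.* Expand by $H+3^k$ about the centers of the boxes. Consider a box $B$ of level $\ell$ with center $c$. Let $v_j\in B-c$ maximize the $j$th coordinate, and let $h_j\le\ell/2$ be this maximum.

For $j=1,\dots,k$, shift $B$ by either $0$ or $2\cdot3^{k-j}v_j$. Choose the shift so that the $j$th coordinate of the center is at least $3^{k-j}h_j$ away from $\kappa\ell\mathbb Z$. This is possible because $4\cdot3^{k-j}h_j\le\kappa\ell$.

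Later shifts change that coordinate by at most $(3^{k-j}-1)h_j$, so $B$ ends inside a cell. The total shift always lies in $(3^k-1)(B-c)$. Hence $B^{(H)}$ stays inside the region $B^{(H+3^k)}$ cleared by the expansion. ∎

### B. Routing Cubes of Arbitrary Sizes

Cubes in this subsection are axis-parallel and only translate. We use a standard fact, proved by placing the largest cubes first:

(∗) *Cubes whose sides are powers of two, with total volume at most $s^k$, can be placed on disjoint cells inside a cell of side $s$.*

By rounding up, arbitrary cubes of total volume $V$ fit in a cube of volume $O(V)$.

The first lemma gives every cube its own lane, in the spirit of [5].

**Lemma IV.3.** *Two packings in $[0,s]^k$ of cubes whose sides sum to $S$ are joined within $[0,s+S]^k$ with makespan $O(s+S)$.*

*Proof.* List the cubes by the first coordinate of their centers, with sides $\sigma_1,\sigma_2,\dots$. Move the $i$th cube in the first coordinate by $\sigma_1+\dots+\sigma_{i-1}+\sigma_i/2$, all in proportion. No coordinate difference between centers shrinks, so there is no collision. The first projections become disjoint.

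Assign to the labels fixed disjoint intervals in $[0,S]$, of lengths equal to their sides. Move the other coordinates into these intervals. The second projections are now disjoint, so the first coordinate can follow. The result is independent of the initial packing. ∎

**Lemma IV.4 (routing).** *Two packings of the same cubes, of arbitrary sizes, in a cube of side $s$ are joined at cost $O(s)$.*

*Proof.* Make both packings tidy. The cell assigned to a cube $B$ lies in $B^{(H)}$, so these cells have disjoint interiors. Move each cube to the lower corner of its cell, and treat the cell as the robot. After a translation, both packings consist of cells inside one cell of side $O(s)$.

Put $C=1+8^k$. For a cell $P$ with lower corner $z$, its *yard* is the dilated cube $CP$. Its *berth* is $P+(C-1)z$, the copy of $P$ in the lower corner of the yard. Yards nest as cells do. Expansion by $C$, with lower corners as reference points, moves each cube to the berth of its cell.

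Suppose that the current and goal cells of some cubes lie in a cell $Q$ of side $s$. We move these cubes from their current berths to their goal berths inside $CQ$, in time $O(s)$. If a cube fills $Q$, there is nothing to do. Otherwise, color each cube by the child of $Q$ that contains its goal.

A *crate* is either a single cube, or a solid cube formed by $2^k$ crates of equal size and color. Working from small cells to large ones, we establish the following invariant for each nonempty cell $P\subseteq Q$ that is not strictly inside a current cell:

> The contents of $P$ form crates occupying subcells of the berth of $P$, with fewer than $2^k$ crates of each size and color.

This is clear when a single cube fills $P$. Now let $P$ have side $\sigma$, and suppose its nonempty children satisfy the invariant. Reversing an expansion brings their berths together into the berth of $P$.

There are fewer than $8^k$ crates of each size, so their sides sum to at most $8^k\sigma$. Form a list of new crates by merging $2^k$ crates of equal size and color as long as possible. By (∗), the new crates fit in the berth of $P$. Lemma IV.3 moves the old crates to their places in the new ones, in time $O(\sigma)$ and inside the yard of $P$.

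Cells of equal side are processed simultaneously, while larger cubes wait in their own yards. So the invariant holds for $Q$ after time $O(s)$.

The crates of each color have total volume at most $(s/2)^k$. By (∗) and Lemma IV.3, they can be moved into the correct child within the berth of $Q$. An expansion then puts every cube in the berth of its new cell. We recurse in all children simultaneously. The total time satisfies $T(s)\le T(s/2)+O(s)$, so $T(s)=O(s)$. ∎

Below, to *route* means to apply Lemma IV.4 to disjoint cubes, each of which carries the robots inside it. To *spread* such cubes means to expand them by a sufficiently large constant.

### C. Packing and Peeling

We need two known results. For some $\delta=\delta(k)>0$, convex bodies of diameter and total volume at most $\delta$ can be packed in the unit cube by rigid motions [10]. For convex polygons and $\delta=1/10$, translations suffice [11, Theorem 6(d)]. Scaling, and dividing the bodies greedily into batches, gives the following.

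**Lemma IV.5.** *Boxes of diameter at most $\ell$ and total volume $V$ can be packed in $O(1+V/\ell^k)$ cubes of side $O(\ell)$, and hence in one cube of volume $O(V+\ell^k)$. In the translation model, this holds for all convex polygons.*

**Lemma IV.6 (peeling).** *Let a tidy packing lie in a cube of side $s$, and let $S$ be a set of boxes of its largest level. At cost $O(s)$, the boxes of $S$ can be translated into a separate cube of side $O(s)$, with all other boxes returning to their places.*

*Proof.* Let the level be $\ell$, and put $g=\kappa\ell$. Every box lies in a cell of side $g$. Spread these cells, and treat each one in coordinates centered on it.

Let $\nu_1,\dots,\nu_{2k}$ be the signed coordinate vectors. The *class* of a box in $S$ is the first $j$ maximizing $\langle f_1,\nu_j\rangle$. Slide the box along its axis until it has advanced $4^jg$ in direction $\nu_j$. It travels $O(g)=O(a_1)$, so it stays inside its original $B^{(H)}$ and meets no other box.

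Call the boxes of one class from one cell a *bundle*. No coordinate of a box of class $j$ has changed by more than $4^jg$. So its bundle lies in an axis-parallel cube contained in the shell
$$(4^j-\tfrac12)g\le\|x\|_\infty\le(3\cdot4^j+\tfrac12)g.$$
These shells are disjoint from each other and from the cell. Route the cells back to their places, and the bundles to a separate cube. ∎

### D. Local Rearrangement

We first give two procedures that are wasteful in space. Section IV-E removes the waste.

**Lemma IV.7.** *Two packings in a cube of side $s$ are joined at cost $O(\mu^2s)$.*

*Proof.* After expansion by $O(A)$, the circumscribed balls of the boxes lie in disjoint axis-parallel cubes. Turn the boxes in place if necessary, and route the cubes. This costs $O(As)$.

Alternatively, make the packing tidy. Repeatedly peel off one largest box and route it to its own slot, in a row of $n$ cubes of side $O(s)$. In the rigid model, turn it there to a fixed orientation. This reaches a fixed packing at cost $O(n^2s)$. ∎

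The next lemma is planar, with vertical coordinate $z$.

**Lemma IV.8.** *Take $n$ parallelograms, each with horizontal sides on $z=0$ and $z=2$ and other sides in a direction $(u_i,1)$, where $|u_i|\le1$. Each carries a robot in its lower half. Given two packings of the parallelograms in $[0,L]\times[0,2]$, with $L\ge1$, the robots can be translated from one to the other with makespan $O(L\log(n+1))$ and footprint $O(L)$.*

*Proof.* Packings with a given left-to-right order form a convex set. So any two of them are joined by linear interpolation.

The *variation* of an order is the sum of $|u_i-u_j|$ over consecutive parallelograms. The top and bottom gaps between such a pair differ by $2|u_i-u_j|$. Hence each given order has variation at most $L$. Conversely, an order of variation $O(L)$ can be packed in length $O(L)$, by using bottom gaps $2|u_i-u_j|$.

Rank the parallelograms by $u_i$, breaking ties by label. Write the ranks with $\lceil\log n\rceil$ binary digits. Let $\pi_t$ order the parallelograms by their first $t$ digits, and then by the initial order. The last of these orders does not depend on the initial one.

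We claim that $\pi_t$ has variation at most $L+4$. The parallelograms with a given prefix form a block, whose slopes span an interval $I$. The variation inside the block is at most that of the initial slope sequence with its values clamped to $I$. These intervals have disjoint interiors, so the blocks contribute at most $L$ in total. The junctions between blocks contribute at most $4$. This proves the claim, so each $\pi_t$ has a packing of length $O(L)$.

To pass from $\pi_t$ to $\pi_{t+1}$, slide each robot whose digit $t+1$ is $1$ into the upper half of its parallelogram. The upper robots have the same relative order in $\pi_t$ and $\pi_{t+1}$, and so do the lower ones. Interpolate horizontally, and slide the upper robots back down. Each round takes time $O(L)$. ∎

**Lemma IV.9.** *Two packings of $n$ boxes of level $\ell$, in a cube of side $\gamma\ell$ with $\gamma\ge1$, are joined with makespan $O(\gamma^k\ell\log(n+1))$ and footprint $O(\gamma^k\ell)$.*

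*Proof.* Scale so that $\ell=1$. Make each packing tidy, and form bundles from all its boxes as in Lemma IV.6. There are $O(\gamma^k)$ bundles. One of class $j$ lies in a slab of thickness $g=\kappa$ perpendicular to $\nu_j$.

Define the *track* of a box $B$ as the union of all translates of $B^{(2k^2)}$ along its axis. The part of the track within distance $2g$ of the slab lies in the original $B^{(H)}$. So the tracks of a bundle have disjoint interiors there.

Spread the bundles. In the rigid model, turn each bundle so that its vector $\nu_j$ points up. Then route the bundles into one well-spaced horizontal row of length $L=O(\gamma^k)$. In the translation model, use a separate row for each class, in coordinates where $\nu_j$ points up. In that model the classes are the same for both packings.

Write points as $(x,z)$, with $z$ vertical. In a row, we have arranged that:

- every box lies in $0\le z\le g$;
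- its axis is a positive multiple of $(u,1)$ for some $u$ with $\|u\|_\infty\le1$;
- the tracks have disjoint interiors in $|z|\le2g$.

Slide each box along its axis until its center has height $g/2$. In the translation model, Lemma IV.8, scaled by $g$, finishes the proof.

In the rigid model, we next stand all boxes upright. For each box consider the shears $S_t(x,z)=(x-tzu,z)$, for $0\le t\le1$. The section of the sheared track at height $z$ equals the section of the original track at height $(1-t)z$. Hence the sheared tracks have disjoint interiors in $|z|\le2g$.

It remains to move the box rigidly inside its sheared track. Write $B=c+FP$, where $F$ is its frame matrix and $P=\prod_i[-a_i/2,a_i/2]$. Gram–Schmidt orthogonalization gives $S_tF=O_tU_t$, with $O_t$ orthogonal and $U_t$ upper triangular with positive diagonal. At time $t$, place the box at
$$S_tc+O_tP=S_t\big(c+FU_t^{-1}P\big).$$
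The entries of $U_t^{-1}$ are at most $\|S_t^{-1}\|\le1+\sqrt k$ in absolute value. Since $U_t^{-1}$ is upper triangular and $a_1\ge\dots\ge a_k$, we get $U_t^{-1}P\subseteq2k^2P$. So the box stays in its sheared track. Its center keeps its height, so it also stays in $0\le z\le g$. Gram–Schmidt is smooth on the compact set of matrices involved, so this motion takes time $O(1)$.

At $t=1$ every axis points straight up, and the horizontal sections form a packing of $(k-1)$-dimensional boxes. The sections of a box obtained from the two packings differ by an orientation-preserving isometry, because all motions so far were rigid and $f_1$ points up in both.

For $k\ge3$, apply Proposition IV.1 in dimension $k-1$ to the sections. For $k=2$, apply Lemma IV.8 with all slopes zero. Both give makespan $O(L\log(n+1))$ and footprint $O(L)$. ∎

### E. From Local to Global Rearrangement

Put $q=2(k^2+k+1)$.

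**Lemma IV.10.** *Consider a family of boxes of diameter at most $\ell\le1$. Let $m=\lceil\ell^{-1/q}\rceil$ and $\Lambda\ge1$. Suppose that any two packings of a subfamily in a cube of side $O(m\ell)$ are joined with makespan $O(m^{k+1}\ell\Lambda)$ and footprint $O(m^{k+1}\ell)$. Then any two packings of the family in the unit cube are joined with makespan $O(1+\sqrt\ell\,\Lambda)$ and footprint $O(1)$.*

*Proof.* Make both packings tidy. Let $s$ be the least power of two that is at least $2\kappa m\ell$. Every box lies in one of $N=O(s^{-k})$ cells of side $s$. Put $b=\lceil N^{1/q}\rceil$. Then $b=O(m^k)$ and $b^q=O(s^{-k})$. Give the cells distinct *addresses* in $\{1,\dots,b\}^q$.

*Choosing routes.* Each box has an initial address $x$ and a goal address $y$. Give it an independent, uniformly random address $w$. Change $x$ to $w$, and then $w$ to $y$, one letter at a time from left to right. A *group* is the set of boxes with a given address after a given number of these $2q$ steps.

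Every group has expected volume at most $s^k$. Indeed, after $t\le q$ steps it draws on at most $b^t$ initial cells, and each box of these cells joins it with probability $b^{-t}$. For later steps, argue in the same way with goal cells.

Each box has volume at most $\ell^k$, and $s\geq m\ell$. By the Chernoff bound, for $C\ge6$, a group has volume at least $Cs^k$ with probability at most $2^{-Cm^k}$. There are $O(m^{kq})$ groups. So for a large constant $C$, we can fix the addresses $w$ so that every group has volume at most $Cs^k$.

*Moving between addresses.* For a given step, a *parcel* is the set of boxes with a given address before the step and a given address after it. By Lemma IV.5, fix a packing of each parcel, of volume $V$, in a cube of volume $O(V+\ell^k)$.

A group is a union of at most $b$ incoming parcels, and also of at most $b$ outgoing parcels. In either case their cubes have total volume $O(s^k+b\ell^k)=O(s^k)$. So they fit in a cube of side $O(s)$.

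Give each address such a cube, its *station*. Route the initial cells to their stations. In each step, repack every station into its outgoing parcels, and route the parcels to their next stations. Finally, repack each station as the corresponding goal cell and route it into place. This uses $O(1)$ rounds of routing and $O(1)$ rounds of repacking.

*Repacking.* Arrange the stations in cubic blocks with $m^k$ stations along each side. A block has side $O(m^{k+1}\ell)=O(1)$. Next to each block, reserve an empty cube of side $O(m^{k+1}\ell)$. The whole arrangement fits in a cube of side $O(1)$, so a round of routing costs $O(1)$.

In all blocks simultaneously, serve the stations one at a time. Route a station to the reserved cube, repack it using the hypothesis, and route it back. A block has $m^{k^2}$ stations, so a round of repacking takes
$$O(m^{k^2}\cdot m^{k+1}\ell\Lambda)=O(m^{q/2}\ell\Lambda)=O(\sqrt\ell\,\Lambda).\qquad∎$$

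### F. Performance Analysis

**Proposition IV.1.** *Two packings in a cube of side $s$ are joined with makespan $O(s\log\mu)$ and footprint $O(s)$.*

*Proof.* Scale so that $s=1$. Constant factors in the sides of cubes are absorbed by rescaling.

Let $\ell_0$ be the largest power of two that is at most $\mu^{-q}$. Put all boxes of level at most $\ell_0$ into one batch. Let each larger level form its own batch. There are $O(\log\mu)$ batches.

A box of level above $\ell_0$ has volume $\Omega((\ell_0/A)^k)$. So there are at most $\min\{n,O((A/\ell_0)^k)\}=\mu^{O(1)}$ such boxes.

By Lemma IV.5, fix a packing of each batch in a cube of volume $O(V+\ell^k)$. Here $V$ is the volume of the batch and $\ell$ its level, with $\ell=\ell_0$ for the small boxes. These volumes sum to $O(1)$. So the cubes have fixed places in a storage cube of side $O(1)$, set beside the working region.

Make either given packing tidy, and process the levels $\ell>\ell_0$ from largest to smallest:

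1. Peel the level off, at cost $O(1)$.
2. Bring it to its fixed packing, using Lemma IV.10. The hypothesis holds by Lemma IV.9, with $\gamma=O(m)$ and $\Lambda=\log\mu$. This takes time $O(1+\sqrt\ell\log\mu)$.
3. Route its cube to storage, at cost $O(1)$.

For the remaining batch we have $m\ge\mu$. Lemma IV.7 gives local cost $O(\mu^2m\ell_0)=O(m^{k+1}\ell_0)$. So Lemma IV.10 applies with $\Lambda=1$, and this batch is stored at cost $O(1)$.

The same working region is reused throughout, so the footprint is $O(1)$. Since $\sum_\ell\sqrt\ell=O(1)$, the total time is $O(\log\mu)$. ∎

To prove the main theorem, we must pay the factor $\log\mu$ only at scale $D$.

*Proof of Theorem III.3.* Scale so that the largest box has diameter $1$, and make both packings tidy. They lie in a cube of side $R=\Theta(r_b)$, with $R\geq1$. Every box lies in one of $N=\Theta(R^k)$ cells of side $\kappa$. Put $\eta=1/N$.

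*The normal form.* Partition the boxes into $O(N)$ *lots* of volume $O(1)$ each. In the translation model, also require the axes in a lot to lie within angle $\eta$ of each other. To achieve this, split first into $O(N)$ angular intervals and then greedily by volume.

By Lemma IV.5, fix a packing of each lot in its own station of side $O(1)$. Place the stations, well spaced, in a cube of side $O(R)$. We bring either packing to this form in time $O(R+\log\mu)$.

*Trays.* Call a box *thin* if $a_k\le\eta$, and *thick* otherwise. Consider the thin boxes that belong to one cell and one lot, with total volume $V=O(1)$. We claim that they fit in a single box, a *tray*, with $k-1$ sides $O(1)$ and last side $O(V+\eta)$.

In the translation model, stretch the plane by $1/\eta$ perpendicular to an axis of the lot. The boxes become parallelograms of diameter $O(1)$ and total area $V/\eta$. Pack them in $O(1+V/\eta)$ squares by Lemma IV.5. Stack the squares in the stretched direction, and undo the stretch.

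In the rigid model, for each power of two $t<2\eta$, take the boxes with $t/2<a_k\le t$. Let their volume be $V_t$. Their largest faces have total $(k-1)$-volume at most $2V_t/t$. Apply Lemma IV.5 in dimension $k-1$, where it is trivial if $k=2$. The boxes fit in $O(1+V_t/t)$ layers of thickness $t$ and other sides $O(1)$. Stacking all layers gives thickness $\sum_tO(t+V_t)=O(\eta+V)$. This proves the claim.

*Transport.* Call the trays and the thick boxes the *cargo*. There are $O(N^2)$ trays and $O(N/\eta^k)$ thick boxes. So there are $N^{O(1)}$ pieces of cargo, up to a constant factor, each of diameter $O(1)$.

The cargo of one cell has volume $O(1+N\eta)=O(1)$, and so does the cargo of one lot. By Lemma IV.5, each of these fits in a cube of side $O(1)$. The plan now has three stages.

1. Spread the cells. In all of them simultaneously, apply Proposition IV.1 to load the trays and pack the cargo. This takes time $O(R+\log\mu)$.
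2. Regard the pieces of cargo as robots, and move them to the stations of their lots by Lemma IV.10. After scaling to the unit cube, $\ell=O(1/R)$. The hypothesis holds with $\Lambda=\log(N+1)$, by Proposition IV.1 applied to the cargo. In the present scale, this takes time $O(R+\sqrt R\log(N+1))=O(R)$.
3. In all stations simultaneously, apply Proposition IV.1 to reach the fixed packings. This takes time $O(\log\mu)$.

Each stage has footprint $O(R)$. Undoing the scaling and adding the shift gives makespan $d+O(r_b+D\log\mu)$. ∎

Corollary III.1 is the case $A=1$, since rotations of balls can be ignored. It also follows directly by expanding by $\sqrt k$, enclosing the balls in cubes, and applying Lemma IV.4.

## V. Conclusion

We determined the worst-case makespan for obstacle-free reconfiguration of convex robots, up to a constant factor, for rigid motion in every fixed dimension and for translation in the plane. The SEAR bound $O(r_b+d)$ extends to robots of arbitrary sizes. Thin robots add a sorting cost of $\Theta(D\log\mu)$, and star-shaped robots can be polynomially slower under translation. Our constants are large, and we have not evaluated the plans experimentally.

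The main remaining case is translation without rotation in dimension three. The first construction in Lemma IV.7 gives makespan $d+O(Ar_b)$ there, which is tight for bounded aspect ratio. For thin robots our argument does not extend: they cannot be stood upright, and Lemma IV.5 fails for translations in three dimensions [16]. We do not know whether a logarithmic bound holds in that setting.

## References

[1] S. D. Han, E. J. Rodriguez, and J. Yu, "SEAR: A polynomial-time multi-robot path planning algorithm with expected constant-factor optimality guarantee," arXiv:1709.08215.

[2] J. Yu, "Constant factor time optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time," arXiv:1801.10465.

[3] R. Chinta, S. D. Han, and J. Yu, "Coordinating the motion of labeled discs with optimality guarantees under extreme density," arXiv:1807.03347.

[4] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689.

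[5] M. Abellanas, S. Bereg, F. Hurtado, A. García Olaverri, D. Rappaport, and J. Tejel, "Moving coins," *Computational Geometry*, vol. 34, pp. 35–48, 2006.

[6] S. Bereg, A. Dumitrescu, and J. Pach, "Sliding disks in the plane," *Int. J. Comput. Geom. Appl.*, vol. 18, 2008.

[7] D. Halperin, M. van Kreveld, G. Miglioli-Levy, and M. Sharir, "Space-aware reconfiguration," arXiv:2006.04402.

[8] N. G. de Bruijn, "Problems 17 and 18," *Nieuw Archief voor Wiskunde*, vol. 2, 1954.

[9] R. Dawson, "On removing a ball without disturbing the others," *Mathematics Magazine*, vol. 57, 1984.

[10] A. Kosiński, "A proof of an Auerbach–Banach–Mazur–Ulam theorem on convex bodies," *Colloquium Mathematicum*, vol. 4, 1957.

[11] A. Aamand, M. Abrahamsen, L. Beretta, and L. Kleist, "Online sorting and translational packing of convex polygons," arXiv:2112.03791, December 2021 version.

[12] H. Alt, M. de Berg, and C. Knauer, "Approximating minimum-area rectangular and convex containers for packing convex polygons," *J. Computational Geometry*, vol. 8, 2017.

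[13] M. Abrahamsen, J. Conradi, A. Khan, J. Stade, S. Wong, S. Yan, and H. Zhang, "Stacking stars: Minimum-area packing with and without rotation," arXiv:2611.07100.

[14] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Computing*, vol. 11, 1982.

[15] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[16] H. Alt, O. Cheong, J. Park, and N. Scharf, "Packing 2D disks into a 3D container," in *Proc. WALCOM*, 2019.
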